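# Full-sample oracle inequalities for arbitrary estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that one can select among $p$ arbitrary estimators, all trained on the whole sample, with the remainder $(\log p)/n$ known for deterministic functions. No data are held out, and no stability, continuity or complexity condition is imposed on the estimators. The benchmark is a high quantile of the loss of the best estimator. A version in expectation uses its moment of order $\log(pn)$. The results hold in Gaussian regression and in i.i.d. models satisfying a likelihood ratio condition. We also prove that the confidence level and the order of the moment have the optimal dependence on $p$, up to constants.

**AMS 2000 subject classifications:** Primary 62G05; secondary 62C20.

**Keywords and phrases:** Adaptation, aggregation, cross-validation, estimator selection, sample splitting.

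## 1. Introduction

Given statistics $\hat f_1,\dots,\hat f_p$, an adaptation procedure should perform about as well as the best of them. Lecué and Mitchell [11] formulate this goal, for a risk $R$ with minimum $R^*$, as

$$\mathbb E\big[R(\bar f^{(n)})-R^*\big]\le C\min_{j\le p}\mathbb E\big[R(\hat f_j^{(n)})-R^*\big]+r(n,p),\tag{1.1}$$

where both sides use all $n$ observations. The inequalities they prove compare instead with statistics trained on $n-n_C$ observations, and have a remainder of order at least $(\log p)/n_C$. Their Example 2.8 shows that cross-validation followed by retraining can even be inconsistent. Other general methods of adaptation also split the sample [5, 15, 16, 22].

Splitting may cost more than a constant. In problems with a sharp recovery threshold (cf. [17]), losing a fixed fraction of the information takes the best possible risk from almost zero to its trivial value.

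The full-sample results that we know of use the structure of the estimators. They concern projections [13], affine estimators [3, 7, 19], Lipschitz estimators [4] or the Lasso [6]. The closest earlier results are those of Baraud [1] and Baraud, Giraud and Huet [2]. They allow arbitrary estimators, but their bounds contain the distance from each estimator to an auxiliary model and the dimension of that model. On the negative side, Luo and Barber [14] show that the risk of a black-box algorithm is hard to evaluate without many more observations than it is trained on.

We prove that no structure is needed. In the models described below, for any $p$ statistics, there is a data-driven index $\hat\jmath$ such that

$$\mathbb E\big[R(\hat f^{(n)}_{\hat\jmath})-R^*\big]\le C\min_{j\le p}\big\|R(\hat f_j^{(n)})-R^*\big\|_{L_q}+C\frac qn,\qquad q=\log(pn).\tag{1.2}$$

Thus (1.1) holds once the first moment on its right-hand side is replaced by a logarithmic one. This replacement is necessary: (1.2) fails for moments of order $o(\log p)$.

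We observe data $D$ with law $\mathbb P_\theta$, for an unknown $\theta$ in a known set $\Theta$. The loss is $d^2$ for a distance $d$. We consider two setups.

**Gaussian setup:** Here $D=Y=\theta+\sigma\xi$, where $\theta\in\Theta=\mathbb R^n$, $\xi$ is standard Gaussian and $\sigma$ is known. We put $d(s,t)=|s-t|/(\sigma\sqrt n)$. This is regression with an arbitrary fixed design.

**I.i.d. setup:** Here $D=(Z_1,\dots,Z_n)$ is a sample from a law $P_\theta$ on $\mathcal Z$, with a positive density $g_\theta$ with respect to a $\sigma$-finite measure $\mu$. We use the Hellinger distance,
$$d^2(s,t)=h^2(P_s,P_t)=\int(\sqrt{g_s}-\sqrt{g_t})^2\,d\mu .$$
In the examples of Section 3, $d^2$ is equivalent to the usual excess risk.

A statistic is a $\Theta$-valued function of $D$. We only require the distances between statistics, and from a statistic to a fixed point, to be measurable.

Section 2 describes the procedure and states the oracle inequalities and their converse. Section 3 applies them to density estimation, regression, classification and minimax adaptation. Section 4 contains the proofs.

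## 2. Procedures and oracle inequalities

Fix $n,p\ge2$, statistics $\hat f_1,\dots,\hat f_p$ and $\delta\in(0,1/2]$. For $\varepsilon\in(0,1)$, define the quantile of the error and its oracle value by

$$\rho_\varepsilon(\hat f,\theta)=\min\big\{r\ge0:\ \mathbb P_\theta\big(d(\hat f,\theta)>r\big)\le\varepsilon\big\},\qquad \rho(\theta)=\min_{j\le p}\rho_\varepsilon(\hat f_j,\theta).$$

The function $\rho$ is determined by the model and the statistics, so a procedure may use it.

### 2.1. The selection procedure

All priors in this paper are finitely supported probability measures on $\Theta$. For a prior $\pi$, let $\Pi_\pi(\cdot\mid D)$ be the posterior.

The **posterior selector** associated with $\pi$ draws $M=\lceil 8/\delta\rceil$ independent points from $\Pi_\pi(\cdot\mid D)$ and keeps one, $\tilde\theta$, with the smallest value of $\rho$. It returns an index minimizing $d(\hat f_j,\tilde\theta)$. The preference for the most accurate plausible candidate is borrowed from Lepskii's method [12].

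Like every randomized selector, it is described by weights $\varphi(D)=(\varphi_1(D),\dots,\varphi_p(D))$ in the simplex. Given such weights, let $\tau_j$ be the smallest $\tau$ for which $\{l:d(\hat f_l,\hat f_j)\le\tau\}$ has weight greater than $1/2$. The **median selector** returns the first index minimizing $\tau_j$ (cf. [10]).

We shall prove that the posterior selector succeeds on average under its own prior, whatever that prior is. The minimax theorem then provides weights that succeed at every $\theta$. Our procedure is the median selector for these weights.

### 2.2. Assumptions

The Gaussian setup requires no assumption. In the i.i.d. setup we always assume the following, where $\chi^2(P_s,P_t)=\int(g_s-g_t)^2/g_t\,d\mu$.

**(B)** *There are $b\ge1$ and a measurable set $\mathcal Z_0$ such that, writing $\bar P_t=P_t(\cdot\mid\mathcal Z_0)$ and $\bar g_t$ for its density, for all $s,t\in\Theta$:*

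1. *$P_t(\mathcal Z_0)\ge1/b$, and $|\log(\bar g_s/\bar g_t)|\le b$ on $\mathcal Z_0$;*
2. *$\chi^2(P_s,P_t)\le b\,h^2(\bar P_s,\bar P_t)$.*

If the likelihood ratios are uniformly bounded, (B) holds with $\mathcal Z_0=\mathcal Z$. A smaller $\mathcal Z_0$ accommodates unbounded noise. The assumption does not limit the entropy of $\Theta$, which may be infinite.

All constants below depend only on $b$, and are absolute in the Gaussian setup. The values of $c$ and $C$ may change from line to line.

### 2.3. Oracle inequalities

Let $\mathbb P_\pi$ be the law of $(\theta,\theta',D)$, where $\theta\sim\pi$, $D\sim\mathbb P_\theta$, and $\theta'$ is drawn from $\Pi_\pi(\cdot\mid D)$. Given $D$, the points $\theta$ and $\theta'$ are independent and identically distributed.

If the same statistic is accurate at $\theta$ and at $\theta'$, the triangle inequality shows that they are close. The main step is to prove that they are also close when different statistics are accurate at the two points.

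**Lemma 2.1.** *In both setups, there are constants $c_0\ge2$ and $C_0$ such that, for*

$$\varepsilon=\Big(\frac{\delta}{p\log(en)}\Big)^{c_0}\tag{2.1}$$

*and every prior $\pi$,*

$$\mathbb P_\pi\bigg(d(\theta,\theta')>C_0\Big(\rho(\theta)\vee\rho(\theta')+\sqrt{\log(p/\delta)/n}\Big)\bigg)\le\frac{\delta^2}{100}.$$

The idea is that a posterior can favour a distant point that fits the noise only by choosing it among many competitors. Some of these then retain appreciable mass, so the posterior is not sharply concentrated. Proposition 4.4 makes this precise. The lemma leads to our main result.

**Theorem 2.2.** *In both setups, let $\hat f_1,\dots,\hat f_p$ be arbitrary statistics and let $\varepsilon$ be given by (2.1). There is a measurable index $\hat\jmath(D)$ such that, for every $\theta\in\Theta$, with $\mathbb P_\theta$-probability at least $1-\delta$,*

$$d^2(\hat f_{\hat\jmath},\theta)\le C\min_{j\le p}\rho_\varepsilon^2(\hat f_j,\theta)+C\,\frac{\log(p/\delta)}n .$$

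**Theorem 2.3.** *In both setups, let $\hat f_1,\dots,\hat f_p$ be arbitrary statistics and let $q=\log(pn)$. There is a measurable index $\hat\jmath(D)$ such that, for every $\theta\in\Theta$,*

$$\mathbb E_\theta\, d^2(\hat f_{\hat\jmath},\theta)\le C\min_{j\le p}\big\|d^2(\hat f_j,\theta)\big\|_{L_q(\mathbb P_\theta)}+C\,\frac qn .$$

**Remark 2.4.** The remainder $(\log p)/n$ is already needed for constant statistics (cf. [21]). Our theorems establish what is statistically possible, and we make no claim of computational efficiency. Unlike cross-validation, the selector uses the model and the statistics as whole maps. We do not know whether the leading constant can be brought close to $1$.

### 2.4. Necessity of the conditions

The next result shows that the benchmark cannot be weakened, even for least squares estimators.

**Theorem 2.5.** *There are absolute constants $c,C,m_0>0$ with the following property. In the Gaussian setup, let $m$ be an integer with $m_0\le m\le n$, let $1\le u\le m$ and let $p\ge\exp(C\sqrt{mu})$. There is a finite set $\Theta_0$, of squared diameter at most $4m/n$, partitioned into at most $p$ classes, such that:*

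1. *for every $\theta\in\Theta_0$, the least squares estimator over the class of $\theta$ equals $\theta$ with probability at least $1-e^{-u}$;*
2. *every estimator $\bar f$ satisfies $\max_{\theta\in\Theta_0}\mathbb P_\theta\big(d^2(\bar f,\theta)\ge cm/n\big)\ge1/2$.*

Let $p\to\infty$ and $u=o(\log p)$, and take $n=m$ of order $(\log p)^2/u$. Then $\log(pn)/n\to0$, but no estimator is consistent on $\Theta_0$.

For $\varepsilon=e^{-u}$, the oracle quantile vanishes on $\Theta_0$. Hence Theorem 2.2 fails if $\log(1/\varepsilon)=o(\log p)$.

For $1\le q=o(\log p)$, take $u=\sqrt{q\log p}$. The oracle $L_q$-norm is at most $4e^{-u/q}\to0$, so Theorem 2.3 fails with this moment. In particular, (1.1) with $r(n,p)=C\log(pn)/n$ is false for every constant $C$.

Assumption (B) cannot simply be removed either.

**Example 2.6.** Let $X$ be uniform on a finite field with $Q>2n$ elements, and let $Z=(X,f(X))$. Consider two classes for $f$: the polynomials of degree less than $n$, and the monic polynomials of degree $n$. In each class, interpolation recovers $f$ with probability at least $1-n^2/Q$, which can be made arbitrarily close to $1$. Yet the uniform priors on the two classes give the same law to $(Z_1,\dots,Z_n)$. Members of different classes are at squared Hellinger distance at least $2(1-n/Q)>1$. So no estimator is within distance $1/2$ of the truth with probability above $1/2$ on both classes.

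## 3. Applications

### 3.1. Density estimation, regression and classification

In each of the following models, (B) holds and $d^2$ is equivalent to the excess risk. Theorem 2.3 therefore gives (1.2) for arbitrary $\Theta$-valued statistics, with constants depending only on $B$ and $\sigma$.

**Density estimation:** Let $\Theta$ consist of all densities with values in $[1/B,B]$, with respect to a probability measure $\mu$. Take $\mathcal Z_0=\mathcal Z$. The Kullback–Leibler and quadratic excess risks are both equivalent to $h^2$.

**Regression:** Let $Y=f(X)+\sigma\xi$, with $\xi$ standard Gaussian and independent of $X$. Assume that $\sigma$ and the law $P^X$ are known, and let $\Theta$ consist of all measurable $f$ with $|f|\le B$. Then
$$\chi^2(P_f,P_{f'})=\mathbb E\,e^{(f-f')^2(X)/\sigma^2}-1,\qquad h^2(P_f,P_{f'})=2\,\mathbb E\big[1-e^{-(f-f')^2(X)/(8\sigma^2)}\big],$$
and both are equivalent to the excess risk $\|f-f'\|^2_{L^2(P^X)}$.

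Take $\mathcal Z_0=\{|y|\le1\}$. The conditional densities with respect to $P^X\otimes dy$ are bounded above and below. Their squared Hellinger distance is thus equivalent to the squared $L^2$-norm of their log-ratio. This log-ratio is $y(f-f')(x)/\sigma^2$ plus a function of $x$, and the two terms are orthogonal. This proves (B).

**Classification:** Let $\mathbb P(Y=1\mid X)=(1+e^{-f(X)})^{-1}$, with $P^X$ known and $|f|\le B$. Take $\mathcal Z_0=\mathcal Z$. The excess logistic risk is a Kullback–Leibler divergence and is equivalent to $h^2$.

Inequality (1.1) itself follows at every $\theta$ where a statistic of smallest risk satisfies $\|d^2\|_{L_q}\le C(\mathbb E\,d^2+q/n)$. Nothing is required of the other statistics. In the Gaussian setup, this condition holds for the fitted values of the Lasso, which are $1$-Lipschitz in $Y$.

### 3.2. Adaptation over arbitrary models

For $\Theta'\subset\Theta$, let $r_\varepsilon(\Theta')=\inf_{\hat f}\sup_{\theta\in\Theta'}\rho_\varepsilon(\hat f,\theta)$ be the minimax radius at confidence $1-\varepsilon$. Applying Theorem 2.2 to nearly minimax statistics gives the following.

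**Corollary 3.1.** *In both setups, let $\Theta_1,\dots,\Theta_p$ be arbitrary subsets of $\Theta$, and let $\varepsilon$ be given by (2.1). There is an estimator $\bar f$ such that, for every $j$,*

$$\sup_{\theta\in\Theta_j}\rho_\delta(\bar f,\theta)\le C\,r_\varepsilon(\Theta_j)+C\sqrt{\log(p/\delta)/n}.$$

Both sides refer to the same experiment, so the bound remains informative next to a sharp threshold. For instance, suppose that each $\Theta_j$ can be recovered exactly with probability $1-\varepsilon$, and that distinct points of the union are more than $2C\sqrt{\log(p/\delta)/n}$ apart. Then the union can be recovered exactly with probability $1-\delta$, without any additional observation.

## 4. Proofs

Put $\Delta=\sqrt n\,d$. In the Gaussian setup we take $\sigma=1$, so that $\Delta$ is the Euclidean distance.

### 4.1. Preliminaries on posterior distributions

In this subsection, $\theta\in\Theta$ is fixed and $\Pi$ is the posterior for an arbitrary prior $\nu$, which need not charge $\theta$.

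The first lemma is an exponential form of Stein's formula. It is related to the invariance identities for Gibbs measures used in [18].

**Lemma 4.1.** *In the Gaussian setup, for every $\eta>0$,*

$$\mathbb E_\theta\sum_t\Pi(t\mid Y)\,\frac{\exp\big(\eta\langle\xi,t-\theta\rangle-\eta^2|t-\theta|^2/2\big)}{\sum_s\Pi(s\mid Y)\exp\big(\eta\langle t-s,t-\theta\rangle\big)}=1 .$$

*Proof.* Fix $t$ and put $v=\eta(t-\theta)$. Bayes' formula gives
$$\Pi(t\mid Y-v)=\frac{\Pi(t\mid Y)}{\sum_s\Pi(s\mid Y)e^{\langle t-s,v\rangle}}.$$
The term indexed by $t$ is therefore $\mathbb E_\theta\big[\Pi(t\mid Y-v)e^{\langle\xi,v\rangle-|v|^2/2}\big]$. By translating the Gaussian measure, it equals $\mathbb E_\theta\Pi(t\mid Y)$. Sum over $t$. ∎

In the i.i.d. setup, define
$$I=\{i:Z_i\in\mathcal Z_0\},\qquad \ell_{st}=\mathbb 1_{\mathcal Z_0}\log(\bar g_s/\bar g_t),\qquad \Delta_D^2(s,t)=\sum_{i\in I}\ell_{st}^2(Z_i).$$
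For all $s,t,\theta\in\Theta$, we have

$$n\bar P_\theta\ell_{st}^2\le C\Delta^2(s,t),\qquad n\chi^2(P_s,P_t)\le C\Delta^2(s,t),\qquad n(\bar P_s-\bar P_t)\ell_{st}\ge\frac4b\Delta^2(s,t).\tag{4.1}$$

Indeed, normalizing vectors of norm at least $b^{-1/2}$ is a $2\sqrt b$-Lipschitz operation, so $h(\bar P_s,\bar P_t)\le2\sqrt b\,h(P_s,P_t)$. With (B), this gives the second bound. It also gives the first, since $|\log(x/y)|\le2|\sqrt x-\sqrt y|/\sqrt{x\wedge y}$ and $\bar g_\theta\le e^b(\bar g_s\wedge\bar g_t)$. The third follows from $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$, (B) and $h^2\le\chi^2$.

Define also the random pseudometric $N$ by
$$N^2(s,t)=\sum_{i\in I}\int\big(\ell_{st}(Z_i)-\ell_{st}(z)\big)^2\,\bar P_\theta(dz).$$
By Minkowski's inequality and (4.1),

$$N(s,t)\le\Delta_D(s,t)+C\Delta(s,t).\tag{4.2}$$

The next lemma replaces the translation in Lemma 4.1 by a random modification of the sample.

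**Lemma 4.2.** *In the i.i.d. setup, put $S_t=\sum_{i\in I}\big(\ell_{t\theta}(Z_i)-\bar P_\theta\ell_{t\theta}\big)$. For $0<\eta\le1/(4b)$,*

$$\mathbb E_\theta\sum_t\Pi(t\mid D)\,\frac{\exp\big(\eta S_t-\eta^2N^2(t,\theta)\big)}{\sum_s\Pi(s\mid D)\exp\big(e^{2b}\eta\,N(t,\theta)N(s,t)\big)}\le1 .$$

*Proof.* Fix $t$, and put $w=\ell_{t\theta}$ and $\bar w=w-\bar P_\theta w$. Independently for each $i\in I$, draw $Z_i'\sim\bar P_\theta$ and replace $Z_i$ by $Z_i'$ with probability $\eta\,(w(Z_i)-w(Z_i'))_+\le1/2$. Call the resulting sample $D^*=(Z_i^*)$.

The $Z_i^*$ are i.i.d. Their density with respect to $P_\theta$ is $1$ outside $\mathcal Z_0$, and at $z\in\mathcal Z_0$ it is
$$1-\eta\int(w(z)-w(z'))_+\,\bar P_\theta(dz')+\eta\int(w(z')-w(z))_+\,\bar P_\theta(dz')=1-\eta\bar w(z)\ge\frac12 .$$
Set
$$U=\eta\sum_{i\in I}\bar w(Z_i^*),\qquad W=\sum_s\Pi(s\mid D)\prod_{i\in I}e^{\ell_{st}(Z_i^*)-\ell_{st}(Z_i)} .$$
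On $\mathcal Z_0$, the ratio $g_s/g_t$ is a constant multiple of $e^{\ell_{st}}$, so $\Pi(t\mid D^*)=\Pi(t\mid D)/W$. Using $(1-x)^{-1}\ge e^x$, and then the joint convexity of $(x,y)\mapsto e^x/y$ for $y>0$, we obtain

$$\mathbb E_\theta\Pi(t\mid D)=\mathbb E\,\frac{\Pi(t\mid D^*)}{\prod_{i\in I}(1-\eta\bar w(Z_i^*))}\ge\mathbb E\Big[\Pi(t\mid D)\frac{e^U}W\Big]\ge\mathbb E_\theta\Big[\Pi(t\mid D)\frac{e^{\mathbb E[U\mid D]}}{\mathbb E[W\mid D]}\Big].\tag{4.3}$$

For the numerator,
$$\mathbb E[U\mid D]=\eta S_t-\eta^2\sum_{i\in I}\int(w(Z_i)-w(z))_+^2\,\bar P_\theta(dz)\ge\eta S_t-\eta^2N^2(t,\theta).$$
For the denominator, $|e^y-1|\le e^{2b}|y|$ when $|y|\le2b$, so
$$\mathbb E\big[e^{\ell_{st}(Z_i^*)-\ell_{st}(Z_i)}\mid D\big]\le1+e^{2b}\eta\int|w(Z_i)-w(z)|\,|\ell_{st}(Z_i)-\ell_{st}(z)|\,\bar P_\theta(dz).$$
Conditional independence, $1+x\le e^x$ and the Cauchy–Schwarz inequality show that $\mathbb E[W\mid D]$ is at most the denominator in the statement. Sum (4.3) over $t$. ∎

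The last preliminary controls empirical distances. It is a version of a standard argument for posterior contraction [9].

**Lemma 4.3.** *In the i.i.d. setup, if $\nu$ is supported in $\{s:\Delta(s,\theta)\le r\}$, then for all $x\ge0$,*
$$\mathbb E_\theta\,\Pi\big(s:\Delta_D(s,\theta)>x\mid D\big)\le\exp\big(Cr^2-x^2/(2b^2)\big).$$

*Proof.* Let $L_s=\prod_i(g_s/g_\theta)(Z_i)$. The posterior probability in question is $F/L$, where $L=\sum_s\nu(s)L_s$ and $F=\sum_s\nu(s)L_s\mathbb 1\{\Delta_D(s,\theta)>x\}$. Since $e^y\le1+2y$ on $[0,1]$, (4.1) gives
$$\mathbb E_\theta F=\sum_s\nu(s)\,\mathbb P_s\big(\Delta_D(s,\theta)>x\big)\le e^{-x^2/b^2}\sum_s\nu(s)\big(1+2P_s\ell_{s\theta}^2/b^2\big)^n\le e^{Cr^2-x^2/b^2}.$$
By convexity and (4.1),
$$\mathbb E_\theta L^{-1}\le\sum_s\nu(s)\big(1+\chi^2(P_\theta,P_s)\big)^n\le e^{Cr^2}.$$
As $F/L\le1$, we have $\mathbb E_\theta[F/L]\le\mathbb E_\theta\sqrt{F/L}\le(\mathbb E_\theta F\cdot\mathbb E_\theta L^{-1})^{1/2}$. ∎

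### 4.2. A concentrated posterior does not fit the noise

In the Gaussian setup, say that $t$ *beats* $\theta$ if $|Y-t|\le|Y-\theta|$. In the i.i.d. setup, say so if
$$\sum_{i\in I}\Big(\ell_{t\theta}(Z_i)-\tfrac12(\bar P_t+\bar P_\theta)\ell_{t\theta}\Big)\ge0 .$$
In both setups, of any two points at least one beats the other.

The following proposition uses the concentration of the posterior as a certificate of stability at the observed sample, an idea reminiscent of [8].

**Proposition 4.4.** *In both setups, there are constants $a,c_1\in(0,1/16]$ and $C_1\ge1$ with the following property. For $r>0$, $1\le K\le c_1r^2$ and any prior $\nu$, there are sets of samples $G_t$, $t\in\operatorname{supp}\nu$, such that:*

1. *for every $\theta\in\Theta$,*
$$\mathbb E_\theta\,\Pi_\nu\big(t:\ D\in G_t,\ r\le\Delta(t,\theta)\le2r,\ t\text{ beats }\theta\ \big|\ D\big)\le6e^{-K};$$
2. *$\mathbb P_\nu(D\notin G_\theta)\le e^{-K}+e^{C_1K}\,\mathbb P_\nu\big(\Delta(\theta,\theta')>ar\big)$.*

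*Proof.* Say that $s$ is *near* $t$ if $\Delta(s,t)\le ar$ and, in the i.i.d. setup, also $\Delta_D(s,t)\le\sqrt a\,r$. Define
$$G_t=\big\{D:\ \Pi_\nu(s:\ s\text{ is not near }t\mid D)\le e^{-C_1K}\big\}.$$
Markov's inequality gives

$$\mathbb P_\nu(D\notin G_\theta)\le e^{C_1K}\,\mathbb P_\nu(\theta'\text{ is not near }\theta).\tag{4.4}$$

For Part 1, fix $\theta$ and call $t$ *bad* if it satisfies the three conditions listed there. We may assume that $\nu$ charges the ball $\{s:\Delta(s,\theta)\le3r\}$. Let $\Pi$ be the posterior for $\nu$ conditioned on this ball.

On the ball, $\Pi\ge\Pi_\nu$, so it suffices to bound $\mathbb E_\theta\Pi(\text{bad}\mid D)$. Every point near a bad $t$ belongs to the ball. Hence, for bad $t$,

$$\Pi(s:\ s\text{ is not near }t\mid D)\le e^{-C_1K}.\tag{4.5}$$

*Gaussian setup.* Take $a=c_1=1/16$ and $C_1=80$. Part 2 follows from (4.4).

Apply Lemma 4.1 with $\eta=8K/r^2\le1/2$. A bad $t$ satisfies $\langle\xi,t-\theta\rangle\ge|t-\theta|^2/2$, so its numerator is at least $e^{\eta r^2/4}=e^{2K}$. In its denominator, the exponent is at most $K$ for $s$ near $t$. It is at most $80K$ for every $s$ in the ball, since $|t-s|\le5r$. By (4.5), the denominator is at most $e^K+1$. Therefore $\mathbb E_\theta\Pi(\text{bad}\mid D)\le2e^{-K}$.

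*I.i.d. setup, Part 1.* We shall choose $A$, then $a$ and $C_1$, and finally $c_1$. We have $r\ge1$. We may assume that $r^2\le2n$, since otherwise no point is bad.

Put $\gamma=1/(8b^2)$. Integrating the tail bound of Lemma 4.3 and using (4.2), we find a constant $C_2$ such that
$$\mathbb E_\theta\sum_s\Pi(s\mid D)\,e^{\gamma N^2(s,\theta)}\le e^{C_2r^2}.$$
Let $\Omega$ be the event on which this sum is at most $e^{(C_2+1)r^2}$ and $|I|\ge n/(2b)$. The Markov and Chernoff inequalities give, for small $c_1$,
$$\mathbb P_\theta(\Omega^c)\le e^{-r^2}+e^{-n/(8b)}\le2e^{-K}.$$
Choose $A\ge1$ with $\gamma A^2/2\ge C_2+2$. On $\Omega$,

$$\sum_{s:\,N(s,\theta)>Ar}\Pi(s\mid D)\,e^{\gamma N^2(s,\theta)/2}\le e^{-r^2}.\tag{4.6}$$

In particular, the points $t$ with $N(t,\theta)>Ar$ have mass at most $e^{-K}$ on $\Omega$.

Apply Lemma 4.2 with $\eta=4b^2K/r^2$, which is admissible for small $c_1$. On $\Omega$, consider a bad $t$ with $N(t,\theta)\le Ar$. Since $t$ beats $\theta$, (4.1) yields
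$$S_t\ge\frac{|I|}2(\bar P_t-\bar P_\theta)\ell_{t\theta}\ge\frac{r^2}{b^2}.$$
The exponent in its numerator is thus at least $4K-16b^4A^2K^2/r^2\ge3K$, for small $c_1$.

The exponent in its denominator is at most $A'KN(s,t)/r$, where $A'=4b^2e^{2b}A$. We split the sum over $s$ into three parts.

- If $s$ is near $t$, then (4.2) gives $N(s,t)\le(\sqrt a+Ca)r\le r/A'$, for small $a$. These terms contribute at most $e^K$.
- If $s$ is not near $t$ and $N(s,\theta)\le Ar$, then $N(s,t)\le2Ar$. With $C_1=2AA'$, these terms contribute at most $1$, by (4.5).
- For the remaining $s$, we have $N(s,t)\le2N(s,\theta)\le2N^2(s,\theta)/(Ar)$. For small $c_1$, the exponent is at most $\gamma N^2(s,\theta)/2$. These terms contribute at most $1$, by (4.6).

The ratio in Lemma 4.2 is therefore at least $e^{2K}/3$. Adding the three contributions gives
$$\mathbb E_\theta\Pi(\text{bad}\mid D)\le2e^{-K}+e^{-K}+3e^{-2K}\le6e^{-K}.$$

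*I.i.d. setup, Part 2.* For each $\theta\in\operatorname{supp}\nu$, apply Lemma 4.3 to $\nu$ conditioned on $\{s:\Delta(s,\theta)\le ar\}$. This conditioning only increases the posterior masses in that ball. Hence, for small $a$,
$$\mathbb P_\nu\big(\Delta(\theta,\theta')\le ar,\ \Delta_D(\theta,\theta')>\sqrt a\,r\big)\le e^{Ca^2r^2-ar^2/(2b^2)}\le e^{-ar^2/(4b^2)}.$$
For small $c_1$, this is at most $e^{-(C_1+1)K}$. Inserting it in (4.4) proves Part 2. ∎

### 4.3. Proof of Lemma 2.1

For $k\ge0$, set
$$\kappa=8\log(p/\delta),\qquad r_k=2^k\sqrt{\kappa/c_1},\qquad K_k=\kappa+2\log(k+1).$$
Then $1\le K_k\le4^k\kappa=c_1r_k^2$.

We first observe that

$$\mathbb P_\pi\big(\Delta(\theta,\theta')>2r_0\sqrt n\big)\le2e^{-\kappa}.\tag{4.7}$$

In the i.i.d. setup, this event is empty. In the Gaussian setup, each of $|Y-\theta|$ and $|Y-\theta'|$ has the law of $|\xi|$, and exceeds $\sqrt n+\sqrt{2\kappa}\le r_0\sqrt n$ with probability at most $e^{-\kappa}$.

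It remains to consider the scales $k$ with $2^k<2\sqrt n$. They satisfy $k+1\le2\log(en)$, so $e^{K_k}\le(p\log(en)/\delta)^9$, because $p/\delta\ge4$. Choosing $c_0=9(C_1+1)$ ensures that

$$\varepsilon\,e^{C_1K_k}\le e^{-K_k}.\tag{4.8}$$

For such a $k$, define
$$B_k=\Big\{r_k<\Delta(\theta,\theta')\le2r_k,\quad\sqrt n\,\big(\rho(\theta)\vee\rho(\theta')\big)\le ar_k/2\Big\}.$$
This event and the law $\mathbb P_\pi$ are symmetric in $\theta$ and $\theta'$. Consequently,
$$\mathbb P_\pi(B_k)\le2\,\mathbb P_\pi(B_k,\ \theta'\text{ beats }\theta).$$

Let $j(t)$ be an index attaining the minimum in $\rho(t)$, and put
$$\Theta_{jk}=\big\{t\in\operatorname{supp}\pi:\ j(t)=j,\ \sqrt n\,\rho(t)\le ar_k/2\big\}.$$
These sets are disjoint as $j$ varies, and on $B_k$ one of them contains $\theta'$.

Fix $j$ with $\Theta_{jk}\ne\emptyset$, and apply Proposition 4.4 to $\nu=\pi(\cdot\mid\Theta_{jk})$, $r_k$ and $K_k$. We have $\Pi_\pi\le\Pi_\nu$ on $\Theta_{jk}$. Part 1, averaged over $\theta\sim\pi$, therefore gives
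$$\mathbb P_\pi\big(B_k,\ \theta'\text{ beats }\theta,\ \theta'\in\Theta_{jk},\ D\in G_{\theta'}\big)\le6e^{-K_k}.$$

Under any prior, $(\theta',D)$ has the same law as $(\theta,D)$. Under $\mathbb P_\nu$, each of $\theta$ and $\theta'$ is thus within $\Delta$-distance $ar_k/2$ of $\hat f_j(D)$, except with probability $\varepsilon$. It follows that $\mathbb P_\nu(\Delta(\theta,\theta')>ar_k)\le2\varepsilon$. By Part 2 and (4.8),
$$\mathbb P_\pi\big(\theta'\in\Theta_{jk},\ D\notin G_{\theta'}\big)=\pi(\Theta_{jk})\,\mathbb P_\nu(D\notin G_\theta)\le3\pi(\Theta_{jk})\,e^{-K_k}.$$

Summing over $j$ gives $\mathbb P_\pi(B_k)\le2(6p+3)e^{-K_k}\le15p\,e^{-\kappa}(k+1)^{-2}$.

Finally, suppose that $\Delta(\theta,\theta')$ exceeds both $r_0$ and $(4/a)\sqrt n\,(\rho(\theta)\vee\rho(\theta'))$. Then either the event in (4.7) or one of the $B_k$ occurs. The probability of this is at most
$$2e^{-\kappa}+15p\,e^{-\kappa}\sum_{k\ge0}(k+1)^{-2}\le26p\,(\delta/p)^8\le\frac{\delta^2}{100}.$$
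The lemma follows with $C_0=(4/a)\vee\sqrt{8/c_1}$. ∎

### 4.4. Proof of Theorem 2.2

Put $\bar r(\theta)=(2C_0+1)\rho(\theta)+2C_0\sqrt{\log(p/\delta)/n}$. For weights $\varphi$, define
$$e_\theta(\varphi)=\mathbb E_\theta\sum_{j=1}^p\varphi_j(D)\,\mathbb 1\big\{d(\hat f_j,\theta)>\bar r(\theta)\big\}.$$

*The posterior selector.* Fix a prior $\pi$, and let $\theta\sim\pi$ and $D\sim\mathbb P_\theta$. The point $\theta$ and the $M\le9/\delta$ posterior draws are exchangeable. Hence $\rho(\tilde\theta)>\rho(\theta)$ has probability at most $1/(M+1)\le\delta/8$.

Applying Lemma 2.1 to each draw, we obtain
$$d(\tilde\theta,\theta)\le C_0\Big(\rho(\theta)+\sqrt{\log(p/\delta)/n}\Big),$$
except with probability $\delta/8+9\delta/100\le\delta/4$. Moreover, $\min_jd(\hat f_j,\theta)\le\rho(\theta)$ except with probability $\varepsilon\le\delta/4$.

If $\hat f_l$ is a statistic closest to $\tilde\theta$, the triangle inequality gives

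$$d(\hat f_l,\theta)\le2d(\tilde\theta,\theta)+\min_jd(\hat f_j,\theta).\tag{4.9}$$

The weights $\varphi^\pi$ of the posterior selector therefore satisfy

$$\sum_\theta\pi(\theta)\,e_\theta(\varphi^\pi)\le\delta/2 .\tag{4.10}$$

*The minimax step.* The experiment is dominated by a $\sigma$-finite measure. The set $\Phi$ of all measurable weights is a convex, weak-$*$ compact subset of $(L^\infty)^p$, and each $e_\theta$ is linear and weak-$*$ continuous.

For finite $\Theta'\subset\Theta$, the set $\{(e_\theta(\varphi))_{\theta\in\Theta'}:\varphi\in\Phi\}$ is thus convex and compact. If it did not meet $(-\infty,\delta/2]^{\Theta'}$, a strictly separating hyperplane would give a prior on $\Theta'$ contradicting (4.10).

The closed sets $\{\varphi:e_\theta(\varphi)\le\delta/2\}$ therefore have the finite intersection property. By compactness, some $\varphi$ belongs to all of them.

*The median selector.* Fix $\theta$, and call $j$ good if $d(\hat f_j,\theta)\le\bar r(\theta)$. By Markov's inequality, the good indices have weight greater than $1/2$ with probability at least $1-\delta$.

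On this event, $\tau_j\le2\bar r(\theta)$ for every good $j$, so $\tau_{\hat\jmath}\le2\bar r(\theta)$. Two sets of weight greater than $1/2$ intersect, so $\hat f_{\hat\jmath}$ is within $2\bar r(\theta)$ of a good statistic. Hence $d(\hat f_{\hat\jmath},\theta)\le3\bar r(\theta)$. ∎

### 4.5. Proof of Theorem 2.3

Apply Theorem 2.2 with $\delta=n^{-2}$. Then $\varepsilon\ge(pn)^{-3c_0}$, and Markov's inequality gives
$$\rho_\varepsilon^2(\hat f_j,\theta)\le\varepsilon^{-1/q}\big\|d^2(\hat f_j,\theta)\big\|_{L_q}\le e^{3c_0}\big\|d^2(\hat f_j,\theta)\big\|_{L_q}.$$
In the i.i.d. setup $d^2\le2$, so the exceptional event contributes at most $2n^{-2}$.

In the Gaussian setup, let $\tilde\theta$ be the projection of $\hat f_{\hat\jmath}$ onto the ball $\{t:d(t,Y)\le2\}$, and select instead a statistic closest to $\tilde\theta$. Except with probability $e^{-n/2}$, this ball contains $\theta$, and then $d(\tilde\theta,\theta)\le d(\hat f_{\hat\jmath},\theta)$.

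We always have $d(\tilde\theta,\theta)\le2+|\xi|/\sqrt n$, which has a bounded fourth moment. By the Cauchy–Schwarz inequality, the exceptional events contribute at most $C(n^{-2}+e^{-n/2})^{1/2}\le C/n$ to $\mathbb E_\theta d^2(\tilde\theta,\theta)$. We conclude with (4.9). ∎

### 4.6. Proof of Theorem 2.5

We use random linear codes with rates on either side of a channel's decoding threshold. The two error bounds are classical in coding theory (cf. [20]).

Embed the cube $\{-1,1\}^m$ in the first $m$ coordinates of $\mathbb R^n$. Identify it, as a multiplicative group, with $\mathbb F_2^m$. Let $\Pi$ be the posterior for the uniform prior on the cube, and put
$$J(\theta,Y)=-\log_2\Pi(\theta\mid Y)=\sum_{i\le m}\log_2\big(1+e^{-2\theta_iY_i}\big).$$
Under $\mathbb P_\theta$, the summands are i.i.d. and sub-exponential, with a fixed law of mean $H>0$. By Bernstein's inequality, there is $C$ such that, with $w_u=C\sqrt{mu}$,

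$$\mathbb P_\theta\big(|J(\theta,Y)-mH|>w_u\big)\le e^{-u}/4,\qquad1\le u\le m.\tag{4.11}$$

Set $k_1=\lfloor mH-w_1\rfloor-2$ and $k_2=\lceil w_1+w_u+2u\rceil+5$. Enlarging the constants in the statement if necessary, we have $k_1\ge mH/2$ and $2^{k_2}\le p$.

Choose independent uniform linear maps $T_i:\mathbb F_2^m\to\mathbb F_2^{k_i}$, $i=1,2$. Let $\Theta_0=\ker T_1$, partitioned according to the value of $T_2$. Its squared diameter is at most $4m/n$.

For small $c$, at most $2^{mH/4}$ nonzero vectors have Hamming weight at most $cm$. Each lies in $\Theta_0$ with probability $2^{-k_1}$. Thus, for $m\ge m_0$, with probability at least $3/4$ all distinct $s,t\in\Theta_0$ satisfy $|s-t|^2>4cm$.

Let $\theta$ be the identity of the group. If $J(\theta,Y)\le mH+w_u$, at most $2^{mH+w_u}$ other vertices have likelihood at least that of $\theta$. Each belongs to the class of $\theta$ with probability $2^{-k_1-k_2}$. The error probability of least squares over this class, averaged over $T_1$ and $T_2$, is therefore at most
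$$e^{-u}/4+2^{mH+w_u-k_1-k_2}\le e^{-u}/2 .$$
So it is at most $e^{-u}$ with probability at least $1/2$. Fix $T_1$ and $T_2$ for which this bound and the separation both hold. Multiplication by an element of $\Theta_0$ preserves the noise law and permutes the classes, which proves Part 1 for every $\theta\in\Theta_0$.

For Part 2, round $\bar f$ to a nearest point $\tilde f$ of $\Theta_0$. Let $g$ be the density of $Y$ under the uniform prior on the cube. The density of $\mathbb P_\theta$ is $2^{m-J(\theta,\cdot)}g$, and $|\Theta_0|\ge2^{m-k_1}$. By (4.11),
$$\frac1{|\Theta_0|}\sum_{\theta\in\Theta_0}\mathbb P_\theta(\tilde f=\theta)\le\frac14+2^{k_1-mH+w_1}\sum_{\theta\in\Theta_0}\int_{\{\tilde f=\theta\}}g\le\frac12 .$$
Finally, by the separation, $\tilde f\ne\theta$ implies $|\bar f-\theta|^2\ge cm$. ∎
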